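# Envy-freeness up to any item with identical valuations: How many resources must we remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ agents with identical valuations for $m$ indivisible items, each of which is generally good or generally bad. In this model, envy can always be limited so that removing any one good from the envied bundle, or *adding* to it any one bad of the envious agent, eliminates it (EFX$^\pm$, for non-zero marginals). Aleksandrov left open whether *removals* alone can do the same (EFX). We show that they cannot, even with three items and a submodular valuation. We then find how many arbitrary removals are needed in the worst case. With $b\ge1$ bads and no limit on the number of goods, the answer is exactly $\lceil b/n\rceil+1$. In terms of $m$, it is $\Theta(1+m/n)$. If the valuation is a value for the goods minus a cost for the bads, the answer is $1$ for two agents but remains $\Theta(1+m/n)$ for three or more.

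## 1 Introduction

We study fair division problems in which all agents share one valuation for bundles of indivisible items. Each item is either *generally good* (it never lowers the value of a bundle) or *generally bad* (it never raises it). Such valuations are also called doubly monotone.

Envy-freeness up to any item (EFX) asks that envy disappears when we remove any one good from the envied bundle, or any one bad from the envious agent's bundle. With identical valuations, EFX is achievable if all items are goods [Plaut and Roughgarden, 2018], if all are bads [Bérczi et al., 2020], or if the valuation is additive [Aleksandrov and Walsh, 2020; Aziz and Rey, 2020].

Aleksandrov [2020] proposed the alternative EFX$^\pm$, in which a bad is copied into the envied bundle instead of being removed. He proved that EFX$^\pm$ and Pareto-optimality (PO) can be achieved together under all identical valuations. He also showed that EFX can fail when an item is good for some bundles and bad for others. For problems without such mixed items, and for problems with generally good/bad items, he left the existence of EFX allocations open. The next example settles both cases.

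**Example 1.** Two lecturers share a grant $x$, an assistant $z$ and an administrative post $y$. Both value the grant at $4$, the assistant at $3$ and the post at $-2$. These values add up, with one exception: the holder of the post has little time for the grant, which is then worth only $1$. Thus $x$ and $z$ are always good and $y$ is always bad. Nevertheless, no allocation is EFX (Theorem 1). ⋄

Our main question is how large the gap between adding and removing can become.

## 2 Motivation

A small counterexample leaves room for the hope that EFX fails only narrowly.

**Example 2.** In Example 1, give $\{z,y\}$ to the first lecturer and $\{x\}$ to the second. Their values are $1$ and $4$. Removing $x$ from the second bundle lowers it to $0$, and adding $y$ to it lowers it to $-1$. So the allocation is EFX$^\pm$. Removing $y$ from the first bundle raises it only to $3$, so the allocation is not EFX. However, removing both $x$ and $y$ eliminates the envy. ⋄

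Two standard relaxations might therefore rescue the removal approach. We could allow the removal of any $k$ items (EF$k$X) for a small $k$, or we could leave a few items unallocated. We show that neither works, even in combination. In the worst case, the smallest $k$ is the one obtained by sharing out the bads by number alone, without looking at their values.

## 3 Our contributions

Table 1 summarises the results. A valuation is *separable* if it is a monotone value for the goods minus a monotone cost for the bads.

| question | agents | generally good/bad items | separable valuations |
|---|---|---|---|
| EFX$^\pm$ & PO | $\ge2$ | ✓ [Aleksandrov, 2020] | ✓ [Aleksandrov, 2020] |
| EFX | $2$ | × (Thm 1) | ✓ (Thm 2) |
| EFX | $\ge3$ | × (Thm 1) | × (Thm 3) |
| worst-case $k$, $b\ge1$ bads | $\ge2$ | $\lceil b/n\rceil+1$ (Thms 4, 5) | $\le\lceil b/n\rceil+1$ (Thm 4) |
| worst-case $k$, $m$ items | $2$ | $\Theta(m)$ (Cor 1) | $1$ (Thm 2) |
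| worst-case $k$, $m$ items | $\ge3$ | $\Theta(1+m/n)$ (Cor 1) | $\Theta(1+m/n)$ (Cor 1) |

*Table 1: Identical valuations. Key: ✓ always exists, × may not exist; $k$ is the least number for which an EF$k$X allocation exists.*

- EFX can fail with three items for every $n\ge2$. With separable valuations, it is achievable for $n=2$ and can fail with five items for every $n\ge3$. Both counterexamples are submodular (Theorems 1–3).
- With $g$ goods and $b$ bads, $k=\lceil\min(g,b)/n\rceil+1$ always suffices. For every $n\ge2$ and $b\ge1$, this is exactly tight for some problem with $b$ bads (Theorems 4 and 5).
- With $m$ items, the worst-case $k$ lies between about $m/(6n)$ and $m/(2n)$. For large $n$, the lower bound improves to about $m/(3n)$ (Theorems 6 and 7).
- An EFX allocation may have to leave $m/6-O(n)$ items unallocated (Corollary 2).

All our counterexamples have non-zero marginals. We do not claim that those in Theorems 5–7 are submodular.

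## 4 Related work

EFX is due to Caragiannis et al. [2016], and Aziz et al. [2019] extended it to goods and bads. The weaker EF1 is achievable for all doubly monotone valuations [Bhaskar et al., 2021]. EF$k$X has been studied for goods by Akrami et al. [2022] and Ashuri et al. [2025]. For monotone goods, EFX is achievable with fewer than $n$ unallocated items, even if the valuations differ [Chaudhury et al., 2021].

The closest earlier work is that of Aleksandrov [2020] and Bérczi et al. [2020]. Both give identical valuations with no EFX allocation. Further such examples appear in Bhaskar et al. [2024] and Bilò et al. [2025]. These works allow the marginal value of an item to change sign, which our model excludes.

Other counterexamples keep the signs fixed but use agents with different valuations. They exist for lexicographic goods and bads [Hosseini et al., 2023], for bads [Christoforidis and Santorinaios, 2024; He and Tao, 2026], and for goods [Akrami et al., 2026]. To our knowledge, no counterexample was known with both identical valuations and fixed signs.

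Chen and Liu [2020] proved a positive result in our model under non-zero marginals, for a variant of EFX that adds bads. It is sometimes quoted as a result about EFX itself (e.g. by Barman et al. [2023]), although Bérczi et al. point out that the notions differ. Theorem 1 shows that the difference is essential.

## 5 Formal preliminaries

### 5.1 Model

A *problem* has agents $[n]$, with $n\ge2$, and items $[m]=G\cup B$. The set $G$ of $g$ goods and the set $B$ of $b$ bads are disjoint. All agents have the valuation $v:2^{[m]}\to\mathbb R$, where $v(\emptyset)=0$. For every bundle $S$ and item $o\notin S$,
$$v(S+o)\ge v(S)\ \text{ if }o\in G,\qquad v(S+o)\le v(S)\ \text{ if }o\in B.$$
Here $S+o$ and $S-o$ denote adding and removing $o$. The marginals are *non-zero* if these inequalities are always strict.

An *allocation* $A=(A_1,\dots,A_n)$ consists of disjoint bundles. It covers all items unless we call it *partial*.

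### 5.2 Problem taxonomy

The valuation is *separable* if $v(S)=u(S\cap G)-c(S\cap B)$ for non-decreasing functions $u,c$ with $u(\emptyset)=c(\emptyset)=0$. It is *submodular* if $v(S+o)-v(S)\ge v(T+o)-v(T)$ whenever $S\subseteq T$ and $o\notin T$.

No item in our model has both a positive and a negative marginal. So our counterexamples are also problems without mixed items in Aleksandrov's sense.

### 5.3 Axiomatic properties

For agents $i\ne j$, the *removable* items are $R_{ij}=(A_j\cap G)\cup(A_i\cap B)$.

**Definition 1 (EF$k$X).** Let $k\ge1$. A *$k$-violation* of a possibly partial allocation $A$ is a triple $(i,j,S)$ such that $S\subseteq R_{ij}$, $|S|=k$ and
$$v(A_i\setminus S)<v(A_j\setminus S).$$
It is *pure* if $S\subseteq G$ or $S\subseteq B$. The allocation is *EF$k$X* if it has no $k$-violation.

In a violation, $i$ envies $j$, because $v(A_i)\le v(A_i\setminus S)$ and $v(A_j\setminus S)\le v(A_j)$. With non-zero marginals, the case $k=1$ is exactly EFX. With zero marginals it implies EFX, which does not test items of marginal value zero.

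An EF$k$X allocation is also EF$(k+1)$X. The *removal number* of a problem is the least $k$ for which it has an EF$k$X allocation.

Our upper bounds exclude all violations, whereas our lower bounds exhibit pure ones. So the results also hold if one forbids removing goods and bads together.

**Observation 1.** *Replacing $v$ by $-v$ and exchanging $G$ with $B$ preserves the removal number.*

**Proof.** The triple $(i,j,S)$ is a $k$-violation before the change iff $(j,i,S)$ is one after it. ⋄

### 5.4 The leximin solution

The leximin solution maximises the lowest value, then the second lowest, and so on. We refer to two known results.

- With identical valuations, the leximin solution is EFX$^\pm$ and PO [Aleksandrov, 2020, Theorem 4]. In our model with non-zero marginals, EFX$^\pm$ means the following. If $i$ envies $j$, then $v(A_i)\ge v(A_j-o)$ for each good $o\in A_j$, and $v(A_i)\ge v(A_j+o)$ for each bad $o\in A_i$.
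- For every non-decreasing set function $h$ on $[m]$, there is a partition $(P_1,P_2)$ of $[m]$ with $h(P_i)\ge h(P_j-o)$ whenever $\{i,j\}=\{1,2\}$ and $o\in P_j$. A refinement of leximin finds it [Plaut and Roughgarden, 2018].

## 6 EFX: identical valuations

### 6.1 Problems with generally good/bad items: impossibility

We begin with the problem from Example 1.

**Theorem 1.** *For every $n\ge2$, there is a problem with two goods, one bad and a submodular valuation with non-zero marginals, in which no allocation is EFX.*

**Proof.** Let $G=\{x,z\}$ and $B=\{y\}$. Identifying each item with its $0/1$ indicator, define
$$w=4x+3z-2y-3xy.$$

| bundle | $\emptyset$ | $x$ | $z$ | $xz$ | $y$ | $xy$ | $zy$ | $xzy$ |
|---|---|---|---|---|---|---|---|---|
| $w$ | $0$ | $4$ | $3$ | $7$ | $-2$ | $-1$ | $1$ | $2$ |

The marginals are $4$ or $1$ for $x$, always $3$ for $z$, and $-2$ or $-5$ for $y$. The only quadratic coefficient is negative, so $w$ is submodular.

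Let agent 1 hold $y$. We give a violation for each of her possible bundles.

- $A_1=\{y\}$. Some agent $j$ holds $x$, and $w(A_1-y)=0<4\le w(A_j)$.
- $A_1=\{x,y\}$. Some $A_j$ equals $\{z\}$, and $w(A_1)=-1<0=w(A_j-z)$.
- $A_1=\{z,y\}$. Some $A_j$ equals $\{x\}$, and $w(A_1-y)=3<4=w(A_j)$.
- $A_1=\{x,z,y\}$. Then $w(A_2)=0<1=w(A_1-x)$. ⋄

Three items are necessary. If all items are of one kind, an EFX allocation exists. If there is one good and one bad, giving both to the same agent is EFX.

### 6.2 Separable problems: two agents versus three

In Theorem 1, the bad spoils one of the goods. For two agents, some interaction between goods and bads is unavoidable.

**Theorem 2.** *With two agents and a separable valuation, the removal number is $1$. In particular, an EFX allocation exists.*

**Proof.** We use the familiar fact that, for two agents, escaping a bad is like receiving a good (cf. Gafni et al. [2021]). The function $h(S)=u(S\cap G)+c(S\cap B)$ is non-decreasing. Take the partition $(P_1,P_2)$ for $h$ from Section 5.4, and let
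$$A_1=(P_1\cap G)\cup(P_2\cap B),\qquad A_2=(P_2\cap G)\cup(P_1\cap B).$$
For $\{i,j\}=\{1,2\}$ we have $R_{ij}=P_j$. For each $o\in P_j$, expanding both sides gives
$$v(A_j-o)-v(A_i-o)=h(P_j-o)-h(P_i)\le0.$$
Hence there is no $1$-violation. ⋄

With a third agent, separability no longer helps.

**Theorem 3.** *For every $n\ge3$, there is a problem with three goods, two bads and a separable submodular valuation with non-zero marginals, in which no allocation is EFX.*

**Proof.** Let $G=\{x,z_1,z_2\}$ and $B=\{y_1,y_2\}$. Define $v=u-c$, where
$$u=19x+12(z_1+z_2)-9x(z_1+z_2),\qquad c=6(y_1+y_2)+11y_1y_2.$$
A set with zero, one or two of $z_1,z_2$ has $u$-value $0,12,24$ without $x$, and $19,22,25$ with $x$. One bad costs $6$ and two cost $23$. So the marginals are non-zero. The quadratic coefficients of $v$ are negative, so $v$ is submodular.

*Case 1: agent 1 holds both bads.*

- Some $z_\ell$ belongs to an agent $j\ne1$. Then $v(A_1)\le22-23<0\le v(A_j-z_\ell)$.
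- Agent 1 holds all items. Then $v(A_2)=0<1=v(A_1-x)$.
- Agent 1 holds all items except $x$. Then $v(A_1-y_1)=18$, while the holder of $x$ has $19$.

*Case 2: agents 1 and 2 hold one bad each.* Now every bundle that contains a good is worth at least $6$.

- One of the two holds no good. Removing her bad gives her $0$, so she still envies any holder of a good.
- Both hold a good, and one holds two. Then $A_3=\emptyset$. Removing one of those two goods leaves a bundle worth at least $6$, which agent 3 still envies.
- Each holds exactly one good. Then one of them holds some $z_\ell$, and removing her bad gives her $12$. The holder of $x$ has at least $19-6=13$.

Every allocation therefore has a $1$-violation. ⋄

## 7 EF$k$X: an upper bound

We can always share out one kind of item evenly and apply the leximin argument to the other.

**Theorem 4.** *The removal number of every problem is at most $\lceil\min(g,b)/n\rceil+1$.*

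**Proof.** By Observation 1, we may assume $b\le g$. Let $k=\lceil b/n\rceil+1$, and suppose first that the marginals are non-zero.

Fix a distribution of the bads in which every agent gets at most $k-1$. Distribute the goods so as to maximise the lowest value $\lambda$. Subject to this, minimise the number of agents with value $\lambda$. Call the result $A$.

We claim that $v(A_j-o)\le\lambda$ for every agent $j$ and every good $o\in A_j$. Otherwise, move $o$ from $j$ to an agent with value $\lambda$. Both agents then have more than $\lambda$, which contradicts the choice of $A$.

Any $S\subseteq R_{ij}$ of size $k$ contains a good $o\in A_j$. Hence
$$v(A_j\setminus S)\le v(A_j-o)\le\lambda\le v(A_i)\le v(A_i\setminus S).$$

If some marginals are zero, apply this argument to $v(S)+\varepsilon(|S\cap G|-|S\cap B|)$. Violations are strict inequalities, and there are finitely many possible ones. So, for small enough $\varepsilon>0$, the resulting allocation has no $k$-violation under $v$ either. ⋄

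## 8 EF$k$X: lower bounds

We replace single items by large blocks of items, where a block counts only for an agent who holds enough of it. The difficulty is that an allocation can scatter a block so that it counts for nobody. We first show that a suitable tie-breaking rule makes scattering unfair.

### 8.1 Blocks and tie-breaking

Let $W$ be an integer-valued valuation that satisfies the conditions of Section 5.1. Every problem in this section has the valuation
$$v=W+\tau,\qquad \tau(S)=\sum_{t\in S\cap G}2^{-t}-\sum_{t\in S\cap B}2^{-t}.$$
This valuation has non-zero marginals, and it is separable if $W$ is. For disjoint bundles $S$ and $T$, it has two further properties.

- **(T1)** If $W(S)<W(T)$, then $v(S)<v(T)$. This holds because $|\tau(S)-\tau(T)|<1$.
- **(T2)** If $W(S)=W(T)$ and $S\cup T\ne\emptyset$, then $v(S)\ne v(T)$. Which is larger depends only on the least item $t\in S\cup T$ and on which bundle contains it. This holds because $2^{-t}$ exceeds the sum of all later weights.

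Let $X$ consist only of goods or only of bads, and let $\theta\ge1$ be an integer. A bundle *reaches* $X$ if it contains at least $\theta$ items of $X$. We call $X$ a *block with threshold $\theta$* if $W(S)=W(S')$ whenever $S$ and $S'$ agree outside $X$ and either both reach $X$ or neither does.

**Lemma 1.** *Let $k\ge1$ and $d\ge0$. Let $X$ be a block with threshold $\theta$ and $|X|\ge(n-1)k+d+\theta$. If a partial allocation leaves at most $d$ items unallocated and has no pure $k$-violation, then some agent reaches $X$.*

**Proof.** Suppose that every agent holds at most $\theta-1$ items of $X$. If at most one agent held more than $k$ of them, we would have $|X|\le(\theta-1)+(n-1)k+d$. So two agents $i$ and $j$ hold at least $k+1$ each. By (T1) and (T2), their values differ, say $v(A_i)<v(A_j)$.

Let $t$ be the least item of $A_i\cup A_j$. Choose a set $S$ of $k$ items other than $t$. Take them from $X\cap A_j$ if $X$ consists of goods, and from $X\cap A_i$ otherwise. Then $S\subseteq R_{ij}$.

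Neither bundle reaches $X$, before or after the removal of $S$. So their $W$-values do not change. The least item $t$ also stays in place. By (T1) and (T2), $v(A_i\setminus S)<v(A_j\setminus S)$, which is a pure $k$-violation. ⋄

We call $X$ a *majority block* if $\theta=(n-1)k+d+1$ and $|X|=2\theta-1$. Such a block meets the size condition of Lemma 1, and two agents cannot both reach it. So, under the assumptions of the lemma, exactly one agent reaches it. We call her its *owner*. She holds more than $k$ of its items.

We also record four properties of the valuation $w$ from Theorem 1. For $T\subseteq\{x,z,y\}$:

- **(W1)** If $z\in T$, then $w(T)\ge1$.
- **(W2)** If $y\notin T$, then $w(T)\ge0$. If also $x\in T$, then $w(T)\ge4$.
- **(W3)** If $x\notin T$, then $w(T)\le3$. If also $z\notin T$, then $w(T)\le0$.
- **(W4)** If $y\in T$ and $z\notin T$, then $w(T)\le-1$.

### 8.2 The number of bads: an exact bound

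Our first main result is that Theorem 4 cannot be improved, even by one, for any number of agents and bads.

**Theorem 5.** *For every $n\ge2$ and $b\ge1$, there is a problem with exactly $b$ bads and non-zero marginals whose removal number is $\lceil b/n\rceil+1$. It has $O(n(n+b))$ goods.*

**Proof.** Let $k=\lceil b/n\rceil$ and $d=0$. The goods form $n$ majority blocks $X,Z_1,\dots,Z_{n-1}$, each of size $2(n-1)k+1$. Fix $Y\subseteq B$ with $|Y|=n(k-1)+1$, which is at most $b$. A bundle is *burdened* if it contains at least $k$ items of $Y$.

For a bundle $S$, define $\pi(S)\subseteq\{x,z,y\}$ as follows:

- $x\in\pi(S)$ iff $S$ reaches $X$;
- $z\in\pi(S)$ iff $S$ reaches at least one $Z_\ell$;
- $y\in\pi(S)$ iff $S$ is burdened.

Let $W(S)=w(\pi(S))$ and $v=W+\tau$.

Suppose that an allocation $A$ has no pure $k$-violation. By Lemma 1, each of the $n$ blocks has an owner. Since $n(k-1)<|Y|<nk$, some agent is burdened and some agent is not. In each case below we find a strict inequality between $W$-values. By (T1), it gives a pure $k$-violation.

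*Case 1: some agent $j$ owns at least two blocks.* Then some agent $i$ owns none, and $W(A_i)\le0$ by (W3). One of $j$'s blocks is some $Z_\ell$. Let $S$ consist of $k$ items that $j$ holds from another of her blocks. Then $W(A_j\setminus S)\ge1$ by (W1).

*Case 2: every agent owns exactly one block, and the owner $i$ of $X$ is burdened.* Then $W(A_i)\le-1$ by (W4). Take an unburdened agent $j$, and let $S$ consist of $k$ items that she holds from her block. Then $W(A_j\setminus S)\ge0$ by (W2).

*Case 3: every agent owns exactly one block, and the owner $j$ of $X$ is unburdened.* Then $W(A_j)\ge4$ by (W2). Take a burdened agent $i$, and let $S$ consist of $k$ of her bads. She does not reach $X$, so $W(A_i\setminus S)\le3$ by (W3).

Each case is a contradiction, so the removal number exceeds $k$. By Theorem 4, it equals $k+1$. ⋄

By Observation 1, the worst-case removal number with $g\ge1$ goods and no limit on the number of bads is exactly $\lceil g/n\rceil+1$.

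### 8.3 The number of items: a linear bound

Our second main result amplifies the counterexamples of Section 6. It also allows unallocated items.

**Theorem 6.** *Let $n\ge2$, $k\ge1$ and $d\ge0$, and put $N=2((n-1)k+d)+1$. For every $m\ge3N$, there is a problem with $m$ items and non-zero marginals in which every partial allocation with at most $d$ unallocated items has a pure $k$-violation. If $n\ge3$ and $m\ge5N$, the valuation can be chosen separable.*

**Proof.** As the *base problem*, take the one from Theorem 1 for the first claim and the one from Theorem 3 for the second. Write $w_0$ for its valuation, which is integer-valued.

Replace each base item $o$ by a majority block $X_o$ of $N$ items of the same kind as $o$. Add further goods, outside all blocks, until there are $m$ items. Define
$$\sigma(S)=\{o: S\text{ reaches }X_o\},\qquad W(S)=w_0(\sigma(S)),\qquad v=W+\tau.$$
If $w_0$ is separable, then so are $W$ and $v$.

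Suppose that $A$ leaves at most $d$ items unallocated and has no pure $k$-violation. By Lemma 1, every block has exactly one owner. So $(\sigma(A_1),\dots,\sigma(A_n))$ allocates all items of the base problem, and it has a $1$-violation $(i,j,\{o\})$.

If $o$ is a good, let $S$ consist of $k$ items of $X_o\cap A_j$. Then $\sigma(A_j\setminus S)$ is either $\sigma(A_j)$ or $\sigma(A_j)-o$. In both cases,
$$W(A_i)<w_0(\sigma(A_j)-o)\le W(A_j\setminus S).$$

If $o$ is a bad, let $S$ consist of $k$ items of $X_o\cap A_i$. In the same way,
$$W(A_i\setminus S)\le w_0(\sigma(A_i)-o)<W(A_j).$$

By (T1), $(i,j,S)$ is a pure $k$-violation of $A$. This is a contradiction. ⋄

Let $K(n,m)$ be the largest removal number of a problem with $n$ agents and $m$ items. Let $K_{\rm sep}(n,m)$ be the largest among separable problems. Theorem 6 with $d=0$, together with Theorems 2 and 4, gives the following bounds.

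**Corollary 1.** *For $n\ge2$ and $m\ge3$,*
$$\left\lfloor\frac{m-3}{6(n-1)}\right\rfloor+1\ \le\ K(n,m)\ \le\ \left\lceil\frac m{2n}\right\rceil+1.$$
*Moreover, $K_{\rm sep}(2,m)=1$. For $n\ge3$ and $m\ge5$,*
$$\left\lfloor\frac{m-5}{10(n-1)}\right\rfloor+1\ \le\ K_{\rm sep}(n,m)\ \le\ \left\lceil\frac m{2n}\right\rceil+1.$$

Taking $k=1$ in Theorem 6 instead bounds the number of unallocated items.

**Corollary 2.** *For $n\ge2$ and $m\ge6n-3$, there is a problem with $m$ items and non-zero marginals in which every partial EFX allocation leaves at least $\lfloor(m-3)/6\rfloor-n+2$ items unallocated.*

For fixed $n$, this is tight up to a constant factor. Discarding the rarer kind of item loses at most $m/2$ items, and Theorem 4 then gives an EFX allocation of the rest.

### 8.4 The case of many agents

Majority blocks lose a factor of two to ensure a unique owner. With many agents, we can use low thresholds and allow several agents to reach the same block.

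**Theorem 7.** *Let $n\ge18$, $k\ge1$ and $s=\lceil\sqrt n\,\rceil$. For every $m\ge(3n+4s+1)k$, there is a problem with $m$ items and non-zero marginals in which every allocation has a pure $k$-violation.*

**Proof.** Use the following three blocks, and add further goods outside them until there are $m$ items.

| block | kind | size | threshold |
|---|---|---|---|
| $X$ | goods | $(n+2)k$ | $3k$ |
| $Z$ | goods | $(n+3s)k$ | $3k$ |
| $Y$ | bads | $(n-1+s)k$ | $sk$ |

Let $\pi(S)$ contain $x$, $z$ or $y$ exactly when $S$ reaches $X$, $Z$ or $Y$, respectively. Put $W=w\circ\pi$ and $v=W+\tau$. Call an agent *burdened* if she reaches $Y$.

Suppose that an allocation $A$ has no pure $k$-violation. We note three facts.

- By Lemma 1, some agent reaches $X$ and some agent is burdened.
- At most $s$ agents are burdened, because $|Y|<(s+1)sk$.
- Some agent $e$ reaches neither $X$ nor $Z$. Indeed, $n\ge18$ implies $n>3s+2$, so $|X|+|Z|<3nk$. By (W3), $W(A_e)\le0$.

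*Case 1: some burdened agent $i$ does not reach $Z$.* Then $W(A_i)\le-1$ by (W4).

An unburdened agent holds fewer than $k$ items of $Z$. Otherwise, removing $k$ of them leaves her a $W$-value of at least $0$ by (W2), and $i$ still envies her.

A burdened agent holds fewer than $4k$ items of $Z$. Otherwise, removing $k$ of them leaves her a $W$-value of at least $1$ by (W1), and $i$ still envies her.

Summing over the agents gives $|Z|<nk+3sk=|Z|$, a contradiction.

*Case 2: every burdened agent reaches $Z$.* Suppose that a burdened agent $j$ also reaches $X$. Remove $k$ items of $X$ from $A_j$. By (W1), her $W$-value remains at least $1$, so $e$ still envies her. This is a pure $k$-violation.

Hence no burdened agent reaches $X$. An agent $j$ who reaches $X$ is then unburdened, and $W(A_j)\ge4$ by (W2). Take a burdened agent $i$ and remove $k$ of her bads. By (W3), her $W$-value is at most $3$, so she still envies $j$. This is again a pure $k$-violation. ⋄

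Thus, as both $n$ and $m/n$ grow,
$$\left(\tfrac13-o(1)\right)\frac mn\ \le\ K(n,m)\ \le\ \left(\tfrac12+o(1)\right)\frac mn.$$

## 9 Discussion

Every problem constructed above has an allocation that is EFX$^\pm$ and PO, by Aleksandrov's theorem. So one removed good or one *added* bad suffices in problems where $\Theta(m/n)$ *removed* items are needed. Our lower bounds do not use any efficiency requirement.

With identical valuations, EFX coincides with equitability up to any item [Barman et al., 2023]. Theorems 1 and 3 therefore also rule out that property for non-additive valuations, even when the agents agree on which items are good and which are bad.

We leave two questions open. The first is the exact constant in $K(n,m)$. The second is whether the removal number is unbounded for submodular valuations. Theorems 1 and 3 show that it can exceed $1$, but our threshold blocks do not preserve submodularity.

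## 10 Conclusion

We showed that EFX allocations need not exist for identical valuations with generally good/bad items. This settles the two cases of EFX existence that Aleksandrov [2020] left open. The worst-case number of removals is exactly $\lceil b/n\rceil+1$ in terms of the number $b\ge1$ of bads, and $\Theta(1+m/n)$ in terms of the number of items. Separability restores EFX for two agents, but the bound $\Theta(1+m/n)$ persists for three or more.

## References

- H. Akrami, S. Mackenzie, A. Mayorov, K. Mehlhorn, S. Srinivas, M. Suzuki and C. Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.
- H. Akrami, R. Rezvan and M. Seddighin. An EF2X allocation protocol for restricted additive valuations. IJCAI, 2022.
- M. Aleksandrov. Envy-freeness up to one item: Shall we add or remove resources? arXiv:2006.11312, 2020.
- M. Aleksandrov and T. Walsh. Two algorithms for additive and fair division of mixed manna. KI, 2020.
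- A. Ashuri, V. Gkatzelis and A. Sgouritsa. EF2X exists for four agents. AAAI, 2025.
- H. Aziz, I. Caragiannis, A. Igarashi and T. Walsh. Fair allocation of indivisible goods and chores. IJCAI, 2019.
- H. Aziz and S. Rey. Almost group envy-free allocation of indivisible goods and chores. IJCAI, 2020.
- S. Barman, U. Bhaskar, Y. Pandit and S. Pyne. Nearly equitable allocations beyond additivity and monotonicity. arXiv:2312.07195, 2023.
- K. Bérczi, E. R. Bérczi-Kovács, E. Boros, F. T. Gedefa, N. Kamiyama, T. Kavitha, Y. Kobayashi and K. Makino. Envy-free relaxations for goods, chores, and mixed items. arXiv:2006.04428, 2020.
- U. Bhaskar, G. Kumar, Y. Pandit and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881, 2024.
- U. Bhaskar, A. R. Sricharan and R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. APPROX, 2021.
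- V. Bilò, M. Loebl and C. Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695, 2025.
- I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. EC, 2016.
- B. R. Chaudhury, T. Kavitha, K. Mehlhorn and A. Sgouritsa. A little charity guarantees almost envy-freeness. SIAM Journal on Computing, 2021.
- X. Chen and Z. Liu. The fairness of leximin in allocation of indivisible chores. arXiv preprint, 2020.
- V. Christoforidis and C. Santorinaios. On the pursuit of EFX for chores: Non-existence and approximations. arXiv:2406.10752, 2024.
- Y. Gafni, X. Huang, R. Lavi and I. Talgam-Cohen. Unified fair allocation of goods and chores via copies. arXiv:2109.08671, 2021.
- W. He and B. Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.
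- H. Hosseini, S. Sikdar, R. Vaish and L. Xia. Fairly dividing mixtures of goods and chores under lexicographic preferences. AAMAS, 2023.
- B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. SODA, 2018.
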